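# Stream Mixer: The Evaluation Cost of Streaming Submodular Maximization with an Inexact Estimate of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass maximization of a monotone submodular function under a cardinality constraint $k$, in arbitrary order, by algorithms that evaluate the function only on elements they hold. If the optimal value is known exactly, one evaluation per element gives the factor $1/2$. The stream clipper of Zhou and Bilmes aims at a similar cost when the optimal value is only estimated. We show how far this can be taken.

If the estimate may be off by a factor $1+\delta\le2$, every randomized algorithm that averages $q\ge1$ evaluations per element has factor at most $1/2-\Omega(\delta^2/q^2)$. This holds when $k/\ln k$ exceeds a constant times $(q/\delta)^2$ and at most $n/k^5$ of the $n$ elements are held at a time. Conversely, given an estimate within a factor $4$, a deterministic algorithm, "stream mixer", reaches $1/2-\epsilon$ with $O(1/\sqrt\epsilon)$ evaluations at every arrival. For fixed $\delta$ and large $k$, the cost of the factor $1/2-\epsilon$ is therefore $\Theta(1/\sqrt\epsilon)$ evaluations per element. With no estimate the lower bound still holds, and the algorithm pays an extra factor $O(\log(1/\epsilon))$.

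## 1 Introduction

A summary of a large data set $V$ is often chosen by maximizing a set function $f:2^V\to\mathbb R$ that rewards coverage and discounts redundancy. Write $f(v|S)\triangleq f(S\cup v)-f(S)$. We assume that $f$ is normalized ($f(\emptyset)=0$), monotone ($f(v|S)\ge0$) and submodular ($f(v|S)\ge f(v|S')$ for $S\subseteq S'$). The problem is
$$\max_{S\subseteq V,\ |S|\le k}f(S),\tag{1}$$
and $S^*$ denotes an optimal set. Offline, the greedy algorithm attains the factor $1-1/e$ [16].

When $V$ arrives as a stream $(v_1,\dots,v_n)$, most elements are discarded, and much of the time goes into the evaluations of $f$ that justify discarding them. Stream clipper [18] is designed to keep this cost low. A single evaluation sorts an element into the solution, a buffer or the discards, and further evaluations are triggered lazily. Its two thresholds start from an estimate $\hat f$ of $f(S^*)$ and then adapt, so that many thresholds need not be tried in parallel. In the experiments of [18] it is insensitive to $\hat f$. Its guarantees, however, depend on where the thresholds lie relative to the true $f(S^*)$. We ask whether any method this cheap can guarantee $1/2$ from an inexact estimate.

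We use the element-store model [7]. An algorithm holds at most $m$ elements between arrivals, counting both solution and buffer. It may evaluate $f$ on any subset of the held elements and the current one, and it outputs at most $k$ held elements. Time and side memory are unrestricted. All evaluations are counted, including those made after the last arrival.

### 1.1 Related Work

Sieve-streaming [1] adds $v$ to $S$ when $f(v|S)\ge(f(S^*)/2-f(S))/(k-|S|)$. This takes one evaluation per element if $f(S^*)$ is known. Otherwise it tries a grid of guesses and obtains $1/2-\epsilon$ with $O(\log k/\epsilon)$ evaluations per element. Kazemi et al. [8] reduce the memory to $O(k/\epsilon)$ at the same evaluation cost. Even with an estimate within a constant factor, such a grid has $\Theta(1/\epsilon)$ points. Hajiaghayi et al. [6] obtain $1/2-\epsilon$ for a knapsack constraint with a number of evaluations per arrival that depends only on $\epsilon$. Huang et al. [7] reach $k/(2k-1)-\epsilon$ with memory exponential in $k$.

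Methods with a constant number of evaluations per element and no estimate have smaller factors. Swapping gives $1/4$ [3]. For large $k$, Kuhnle [10] obtains about $0.316$ with roughly one evaluation per element, and Chan et al. [4] obtain about $0.318$ in an online model.

Hardness at $1/2$ is known for online algorithms [2], for streaming algorithms that evaluate only feasible sets [14], and for general streaming algorithms [5]. These results bound memory and allow any number of evaluations. The lower bounds on evaluations that we know for (1) are at most linear in $n$ [10, 11, 15]. Offline no superlinear bound is possible at $1/2$, since $O(n)$ evaluations exceed this factor in expectation [12].

### 1.2 Our Approach

The main result, Theorem 1, is a lower bound on evaluations per element that grows without limit as the factor approaches $1/2$. It covers randomized algorithms, evaluations of infeasible sets, evaluations of many new elements at once, and buffers far larger than $k$.

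The hard stream first offers $J=\Theta(q)$ families of elements, one for each possible value of $f(S^*)$. A factor near $1/2$ requires a solution built mainly from the right family, because each element of a wrong family costs $\Omega(\delta^2/J^2)$. Next come many similar elements, a few of which carry extra value. The extra value shows only in evaluations dominated by one particular family, so an algorithm with $q\ll J$ evaluations per element misses most of it. The right family is revealed last.

Hiding an optimal element among random subsets that later elements avoid is the idea of Feldman et al. [5]. Smooth perturbations that vanish on most queries are standard in oracle lower bounds [17]. Our additions are the competing families and a perturbation tied to them.

Theorem 2 gives a matching algorithm. Copying the solution of a neighboring guess causes an error of first order in the distance between the guesses. A suitable mixture of two solutions causes an error of second order. Hence $O(1/\sqrt\epsilon)$ stored sets can stand in for $1/\epsilon$ guesses.

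## 2 Hard Streams

We first build a naïve hard stream with a coverage objective, and then an advanced one by perturbing it. Fix $q,\delta,k,m,n$ as in Theorem 1 below, and let
$$J=\lceil C_0gq\rceil,\qquad \Delta=\delta_0\delta/J,\qquad M=\lfloor\kappa k\Delta^2\rfloor,\qquad \tau_j=1+j\Delta\quad(j\in[J]).$$
The integer $g\ge8$, the number $C_0\ge1$ and the small positive numbers $\delta_0,\kappa$ are absolute constants, fixed in Appendix F. In the lemmas of this section and their proofs, the constants hidden in $O$ and $\Omega$ do not depend on these four. The assumption on $k$ in Theorem 1 ensures that $J^2\le k$ and that $k$, $k\Delta$ and $M/\ln k$ exceed any required constant.

### 2.1 Naïve Hard Stream

Choose $i\in[J]$ uniformly and set
$$\tau=\tau_i,\qquad k'=k-2\ln k-C_1(\delta_0+1/g)M,\qquad A=2\tau k',\qquad \hat f=2k',$$
where $C_1$ is the absolute constant in Appendix B.

Elements are subsets of a measure space of mass $A$. It has mass $k/2$ of color 1, mass $k/4$ of color 2, and a *filler* of the remaining mass, which is at least $k/4$. Each point carries independent random coins, so a random rule for including a point defines a fixed subset. An element *takes a point with odds $\alpha$* if it contains it with probability $\alpha/(1+\alpha)$. It uses a private coin unless stated otherwise. The stream has three parts.

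**Track part.** Starting from $\lambda_1=1/2$ and $\ell_1=k/4$, define
$$a_t=\lambda_t/\ell_t,\qquad\lambda_{t+1}=\lambda_t(1+a_t/3),\qquad\ell_{t+1}=\ell_t/(1+a_t).$$
There are rounds $t=1,\dots,T$, where $T$ is the last index with $\lambda_T<2$.

Each *track* $j\in[J]$ has a vector $u^j_t\in\mathbb R^2$ with $u^j_1=(1,1)$. Let $c^j_t=u^j_t/\|u^j_t\|$, in the Euclidean norm. The track is *active* in round $t$ if $\lambda_{t+1}\|u^j_t\|>\tau_j$. Its odds in that round are then
$$(\alpha_1,\alpha_2)=a_t\,\big(c^j_{t,1}/2,\ c^j_{t,2}\big),$$
and $u^j_{t+1}$ is obtained by dividing the two coordinates of $u^j_t$ by $1+\alpha_1$ and $1+\alpha_2$. An inactive track keeps its vector.

At first, all points of colors 1 and 2 are *live*. In round $t$, each active track sends a block of $N_0=mk^2J$ elements, which take live points of the two colors with odds $\alpha_1$ and $\alpha_2$. One element, at a uniformly random position, is the *twin* of the block. The others are *decoys*.

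The twins of round $t$ share a coin $\zeta_t$, uniform on $[0,1]$: a twin with odds $\alpha$ takes a live point if $\zeta_t<\alpha/(1+\alpha)$. After the round, points with $\zeta_t<a_t/(1+a_t)$ cease to be live. Thus later rounds avoid all these twins, and the live masses in round $t$ are $2\ell_t$ and $\ell_t$.

**Probe part.** Let $\bar u_j$ be the first coordinate of $u^j_{T+1}$, and let $\nu=g/\max_j\bar u_j$. With a fresh coin, cut disjoint cells $D_1,\dots,D_M$ of mass $\nu$ out of the remaining live points of color 1. Probe block $s$ has $N=\lfloor n/(2M)\rfloor$ elements, each taking points of $D_s$ with odds $1/g$. Independently for every $s$ and $j$, one uniformly random element of block $s$ receives *mark $j$*.

Let $O_1$ consist of the twins of track $i$ and the elements with mark $i$. List them as $o_1,o_2,\dots$ in order of arrival.

**Closing part.** We now extend this list. Let $\alpha_{o_l}(\omega)$ be the odds with which $o_l$ takes the point $\omega$, or zero if $\omega$ is not eligible. Define
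$$w_l=\prod_{l'<l}(1+\alpha_{o_{l'}})^{-1},\qquad R_l=\int_{\omega\notin o_1\cup\dots\cup o_{l-1}}w_l .$$
Suppose $o_1,\dots,o_{l-1}$ are defined.

- If $R_l\ge2\tau$, send a block of $N_0$ elements, each taking points outside $o_1,\dots,o_{l-1}$ with odds $\tau/R_l$. A uniformly random one is the twin of the block and becomes $o_l$.
- If $R_l<2\tau$, set $K=l$ and send one element $o_K$ containing all points outside $o_1,\dots,o_{K-1}$. Then pad the stream to length $n$ with empty elements.

Let $f_0(S)$ be the mass covered by $S$. The elements $o_1,\dots,o_K$ partition the space.

**Lemma 1.** *The following hold for all tracks $j$ and rounds $t\le T$.*

*(a) $2/k\le a_t\le512/k$, $T\le3k$, and $\ell_{T+1}=\Omega(k)$.*

*(b) $\lambda_t\|u^j_t\|\le\tau_j$. If $j$ is active, then also $\lambda_t\|u^j_t\|\ge\tau_j-O(1/k)$.*

*(c) If $j\ne i$ is active, then $\lambda_t\langle c^j_t,u^i_t\rangle\le\tau-\Omega(\Delta^2)$.*

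*(d) $\bar u_j\in[1/3,1/2]$, and any two of the $\bar u_j$ differ by $O(\delta_0)$.*

In particular $\nu\in[2g,3g]$. The cells fit for small $\kappa$, because $M\nu\le3\kappa k$.

**Lemma 2.** *$K\le k$, and the stream before padding has at most $n$ elements.*

### 2.2 Advanced Hard Stream

For a set $S$, let $S_1$ be its part in the track and probe blocks, and let $S_2=S\setminus S_1$. Put $U_0(S_1)=A-f_0(S_1)$. Let $\rho(S_2)$ be the probability that $S_2$ misses a point not covered by $O_1$. It is the same for all such points, so
$$f_0(S)=A-U_0(S_1)+(1-\rho(S_2))\,U_0(S_1\cup O_1).$$

We perturb $U_0$ inside the cells. Let $x=\ln(1+1/g)$, and define the following statistics of $S_1$:

- $Y_j$ is the sum of $\ln(1+\alpha_1)$ over its decoys of track $j$, and $Y=\sum_jY_j$.
- $X_s$ is $x$ times the number of its elements in probe block $s$.
- $\sigma_{s,j}$ is $x$ if it contains the element of block $s$ with mark $j$, and $0$ otherwise.

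Track twins avoid the cells, so $D_s$ contributes $\nu e^{-Y-X_s}$ to $U_0$.

Fix smooth functions $\varphi,\chi:\mathbb R\to[0,1]$. The function $\varphi$ is $0$ on $(-\infty,y_0]$ and $1$ on $[2y_0,\infty)$. The function $\chi$ is $1$ on $(-\infty,12]$ and $0$ on $[13,\infty)$. Set
$$P=\beta\nu\sum_{s=1}^Me^{-Y-X_s}\,\chi(X_s)\sum_{j=1}^J\sigma_{s,j}\,\varphi(2Y_j-Y),\qquad U=U_0-P.\tag{2}$$
The absolute constants $y_0>0$ and $\beta\in(0,1]$ are fixed in Appendices D and C. The objective is
$$f(S)=A-U(S_1)+(1-\rho(S_2))\,U(S_1\cup O_1).\tag{3}$$

**Remarks:** The factor $\varphi(2Y_j-Y)$ is nonzero only if track $j$ supplies more than half of $Y$, so an evaluation can detect the marks of only one track. The factor $\chi$ hides the marks of a block from any evaluation with more than $26g$ of its elements. This is what defeats group testing. If $S_2=\emptyset$, then $f(S)=f_0(S)+P(S)$, which does not depend on $i$.

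**Lemma 3.** *The function $f$ is normalized, monotone and submodular, and $f(S^*)=A$.*

### 2.3 Hardness Bound

Call a set *clean* if it contains no twin and no element with mark $i$. It may contain $o_K$.

**Lemma 4.** *There is an absolute constant $c_2>0$ such that every clean set $S$ with $|S|\le k$ satisfies*
$$f(S)\le A/4+k\tau/2+O(\ln k)-c_2M.$$

**Lemma 5.** *Suppose an algorithm holds at most $m$ elements and makes at most $qn$ evaluations in expectation. Its output contains a twin with probability at most $4/k$. The expected number of its elements with mark $i$ is $O(M/C_0)$.*

These lemmas lead to the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $q\ge1$, $\delta\in(0,1]$, $m\ge k\ge2$, $k\ge C(q/\delta)^2\ln k$ and $n\ge mk^5$. Consider a randomized one-pass algorithm that is given $k$, $n$ and an estimate with $\hat f\le f(S^*)\le(1+\delta)\hat f$. Suppose that on every such input it holds at most $m$ elements and makes at most $qn$ evaluations in expectation. Then on some input its output $S$ satisfies*
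$$\mathbb E f(S)\le\Big(\frac12-\frac{c\,\delta^2}{q^2}\Big)f(S^*).$$

**Remarks:** The theorem applies to stream clipper under any rule for adapting its thresholds, swapping and cleaning its buffer. If a variant averages $O(1)$ evaluations per element, then for fixed $\delta$, large $k$ and long streams its factor is below $1/2$ by a constant. For $\delta=0$ there is no such loss, by [1].

## 3 Stream Mixer

Scale $f$ so that $\hat f=1$, and suppose $1\le f(S^*)\le4$. For an integer $r\ge2$, let
$$D=\lceil\log_8r\rceil,\qquad\Delta_d=8^{-d}/r,\qquad\gamma_d=4^d/r.$$
Let $G_d$ be the set of multiples of $\Delta_d$ in $[0,5]$. The points of $G_D$ are *targets*. The *depth* of a target $z$ is the least $d$ with $z\in G_d$. As in [18], A1.L4 denotes line 4 of Algorithm 1.

### 3.1 Naïve Stream Mixer

The algorithm keeps the best set $S_{\rm best}$ it has evaluated, and $F$ denotes the value of that set. A target $z$ is *open* if $z>F$. Each open target has a *mixture* $\mu_z$, which is a finitely supported distribution on sets of fewer than $k$ elements. A set grows by the rule of [1], with threshold
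$$\tau_z(S)=\frac{z-f(S)}{k-|S|}.$$

**Algorithm 1:** `naïve_stream_mixer`

Initialize $S_{\rm best}\leftarrow\emptyset$, and let $\mu_z$ be the point mass at $\emptyset$ for every open $z$. For each arriving element $v$:

1. Evaluate $f(S\cup v)$ once for each distinct set $S$ in the mixtures.
2. Update $S_{\rm best}$ with these sets $S\cup v$.
3. Discard the mixtures of targets that are no longer open.
4. In each remaining $\mu_z$, replace every $S$ with $f(v|S)\ge\tau_z(S)$ by $S\cup v$.

Return $S_{\rm best}$ at the end of the stream.

The values $f(S)$ are cached, so only A1.L1 evaluates $f$. Here every mixture stays a point mass, and $\Theta(r^2)$ evaluations per arrival may be needed.

### 3.2 Advanced Stream Mixer

Define the *slope* of a mixture by $h(\mu)=\mathbb E_{S\sim\mu}[k/(k-|S|)]\ge1$. For open targets $z^-<z<z^+$, write $h^\pm=h(\mu_{z^\pm})$ and set
$$\operatorname{mix}(z^-,z,z^+)=\theta\mu_{z^-}+(1-\theta)\mu_{z^+},\qquad\theta=\frac{(z^+-z)h^+}{(z-z^-)h^-+(z^+-z)h^+}.$$

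**Algorithm 2:** `stream_mixer`

Run Algorithm 1, and after A1.L4 perform the following steps, which make no evaluations.

1. For $d=0,\dots,D-1$ in order, and for each open $z^-\in G_d$:
2. Look for $z^+\in G_d$ with $z^+>z^-$ and $h(\mu_{z^-})\le(1+\gamma_d)\,h(\mu_{z^+})$.
3. If there is one, set $\mu_z\leftarrow\operatorname{mix}(z^-,z,z^+)$ for all $z\in G_{d+1}$ with $z^-<z<z^-+\Delta_d$.

### 3.3 Approximation Bound

A mixture $\mu$ is *$\eta$-valid for $z$* if
$$\mathbb E_\mu\,\tau_z(S)\le\frac{z+\eta}k\quad\text{and}\quad\mathbb E_\mu\, f(v|S)\le\frac{z+\eta}k\ \text{ for every }v\text{ seen so far.}\tag{4}$$

**Lemma 6.** *Suppose $\mu_{z^-}$ and $\mu_{z^+}$ are $\eta$-valid for their targets, and $h^-\le(1+\gamma)h^+$ with $\gamma\ge0$. Then $\operatorname{mix}(z^-,z,z^+)$ is $(\eta+\gamma(z-z^-))$-valid for $z$.*

**Theorem 2.** *If $\hat f\le f(S^*)\le4\hat f$, then Algorithm 2 returns a set of value at least*
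$$\Big(\frac k{2k-1}-\frac3{r^2}\Big)f(S^*).$$
*Whether or not the estimate is correct, it makes $O(r)$ evaluations at each arrival, all on feasible sets, and holds $O(kr)$ elements.*

**Corollary 1.** *For $\epsilon\in(0,1/2)$ and with no estimate, the factor $k/(2k-1)-\epsilon$ is attained deterministically in one pass. The algorithm makes $O(\epsilon^{-1/2}\log(1/\epsilon))$ evaluations per arrival and holds $O(k\epsilon^{-1/2}\log(1/\epsilon))$ elements.*

**Corollary 2.** *Fix $\delta\in(0,1]$, and suppose an estimate within a factor $1+\delta$ is given. There is a constant $C'$ such that the following hold for small enough $\epsilon$ and large enough $k$.*

*1) If $\epsilon\ge(\ln k)/k$ and $C'k/\sqrt\epsilon\le m\le n/k^5$, the factor $1/2-\epsilon$ costs $\Theta(1/\sqrt\epsilon)$ evaluations per element.*

*2) If $C'k^{3/2}\le m\le n/k^5$, the factor $1/2$ costs between $\Omega(\sq{k/\ln k})$ and $O(\sqrt k)$ evaluations per element.*

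## 4 Conclusion

For large $k$ and long streams, any fixed uncertainty about the optimal value raises the cost of the factor $1/2-\epsilon$ from one evaluation per element to $\Theta(1/\sqrt\epsilon)$. A large buffer does not remove this cost. The result concerns the worst case and its constants are not optimized, so it is consistent with the empirical robustness reported in [18]. We have not determined the exact dependence on $\delta$, or whether the logarithm in Corollary 1 is needed.

## A Proof of Lemma 1

**(a)** Since $(1+a/3)^3\ge1+a$, the product $\lambda_t^3\ell_t$ never falls below its initial value $k/32$. For $t\le T$ this gives $k/256\le\ell_t\le k/4$, and hence the bounds on $a_t$ and $\ell_{T+1}$. Each round multiplies $\lambda_t$ by at least $1+2/(3k)$, so $T\le3k$.

**(b)** An active round adds $a_t/(2\|u\|)$ to the reciprocal of the first coordinate of $u$, and twice as much to the reciprocal of the second. So all the vectors lie on the curve
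$$u(\xi)=\Big(\frac1{1+\xi},\frac1{1+2\xi}\Big),\qquad\xi\ge0.$$
On this curve the direction $c$ has $c_1\in[1/\sqrt2,2/\sqrt5]$ and $c_2\ge1/\sqrt5$. Therefore
$$a_t/3\le\alpha_1\le a_t/2,\qquad a_t/3\le\alpha_2\le a_t.\tag{5}$$

We prove $\lambda_t\|u^j_t\|\le\tau_j$ for $t\le T+1$ by induction. It holds at $t=1$. An inactive round preserves it by definition. By (5), an active round does not increase $\lambda_t\|u^j_t\|$. Finally, if $j$ is active, then $\lambda_t\|u^j_t\|>\tau_j/(1+a_t/3)$.

**(c)** The direction angle of $u(\xi)$ changes monotonically, at rate
$$\frac1{(1+\xi)^2+(1+2\xi)^2}\ge\frac1{5(1+\xi)^2},$$
while $\|u'(\xi)\|\le\sqrt5/(1+\xi)^2$. So two vectors on the curve at angle $\psi$ have norms differing by at most $12\psi$.

Let $\psi$ be the angle between $u^i_t$ and $u^j_t$. Then
$$\tau-\lambda_t\langle c^j_t,u^i_t\rangle=\big(\tau-\lambda_t\|u^i_t\|\big)+\lambda_t\|u^i_t\|(1-\cos\psi),$$
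and both terms are nonnegative. If the first is at least $\Delta/4$, we are done. Otherwise, by (b) and $|\tau_i-\tau_j|\ge\Delta$, the numbers $\lambda_t\|u^i_t\|$ and $\lambda_t\|u^j_t\|$ differ by at least $\Delta/2$. Then $\psi\ge\Delta/48$, and the second term is $\Omega(\Delta^2)$.

**(d)** Every track is active at least once, since $\lambda_{T+1}\sqrt2>\tau_j$. After an active round, $\lambda_{t+1}\|u^j_{t+1}\|>\tau_j/(1+a_t)$. Inactive rounds only increase this product. As $\lambda_{T+1}=2+O(1/k)$, we get $\|u^j_{T+1}\|=\tau_j/2\pm O(1/k)$.

For small $\delta_0$, the bounds on $c_1$ now give $\bar u_j\in[1/3,1/2]$. Along the curve both coordinates decrease and $c_1\ge1/\sqrt2$. So the first coordinate changes by at most $\sqrt2$ times the change in norm, which gives the last claim. ∎

## B Proof of Lemma 2

We have $R_1=A=2\tau k'$. A point escapes $o_l$ with probability $1/(1+\alpha_{o_l})$, and its weight is multiplied by the same factor. Using $1-(1+\alpha)^{-2}\ge2\alpha-3\alpha^2$, we get
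$$R_l-R_{l+1}\ge(2-3\max\alpha_{o_l})\int w_l\,\alpha_{o_l}.$$

For the twin of track $i$ in round $t$, the weight of a live point is the coordinate of $u^i_t$ for its color. The integral is thus $\lambda_t\|u^i_t\|$. By Lemma 1, $R_l/(2\tau)$ falls by at least $1-O(1/k)$. There are at most $3k$ such twins.

For an element with mark $i$, the integral is $\nu\bar u_i/g\ge1-O(\delta_0)$. So $R_l/(2\tau)$ falls by at least $1-C_1(\delta_0+1/g)$, for an absolute constant $C_1$.

Let $y=R_l/(2\tau)$. At the start of the closing part, $1\le y\le k$ (the filler alone gives $y\ge1$), and
$$y\le k'-|O_1|+O(1)+C_1(\delta_0+1/g)M=k-2\ln k-|O_1|+O(1).$$

A closing block is sent only if $y\ge1$, and it divides $y$ by $(1+1/(2y))^2$. This lowers $y$ by at least $1-3/(4y)$. It lowers $\ln y$ by at least $1/y-1/(4y^2)\ge3/(4y)$. Hence $y+\ln y$ falls by at least $1$ per block, and its initial value bounds the number of blocks. Therefore $K\le k-\ln k+O(1)\le k$.

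There are at most $3kJ+k\le4kJ$ track and closing blocks. Together with $o_K$ they contain at most $5mk^3J^2\le5mk^4\le n/2$ elements. The probe blocks contain at most $n/2$. ∎

## C Proof of Lemma 3

Write $\nabla_vH(S)=H(S\cup v)-H(S)$. We claim that
$$(-1)^e\,\nabla_{v_1}\cdots\nabla_{v_e}U(S)\ge0\qquad(e=0,1,2,3)\tag{6}$$
for distinct $v_1,\dots,v_e\notin S$. The third-order condition is the second-order supermodularity of [9].

Outside the cells, $U$ is uncovered mass. Its signed difference in (6) is the mass missed by $S$ and contained in all of $v_1,\dots,v_e$, which is nonnegative.

The contribution of $D_s$ is
$$\nu e^{-Y-X_s}(1-\beta W),\qquad W=\chi(X_s)\sum_j\sigma_{s,j}\,\varphi(2Y_j-Y).$$
Regard it as a smooth function of real variables $Y_j,X_s\ge0$ and $\sigma_{s,j}\in[0,1]$. Adding an element moves the variables by a nonnegative multiple of a direction of one of two kinds:

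- one $Y_j$ increases at unit rate, or
- $X_s$ and some (possibly none) of the $\sigma_{s,j}$ increase at unit rate.

In both cases $Y+X_s$ increases at unit rate. For derivatives $\partial_1,\dots,\partial_e$ in such directions,
$$(-1)^e\partial_1\cdots\partial_e\big[e^{-Y-X_s}(1-\beta W)\big]=e^{-Y-X_s}\Big(1-\beta\prod_{l=1}^e(1-\partial_l)W\Big).$$

Near any point at most one summand of $W$ is nonzero. So the derivatives of $W$ of order at most three in these directions are bounded by a constant $B\ge1$ that depends only on $\varphi$ and $\chi$. With $\beta=1/(8B)$, the right side is nonnegative. Finite differences are integrals of these derivatives, so (6) follows.

Call a set function *good* if it is nonnegative, nonincreasing and supermodular. Sums of good functions are good. So are products, since every term in the product rule for a second difference is nonnegative. By (3),
$$A-f(S)=\big[U(S_1)-U(S_1\cup O_1)\big]+\rho(S_2)\,U(S_1\cup O_1).$$

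The last term is a product of good functions. The bracket telescopes into the terms
$$\mathbf 1[o_l\notin S_1]\cdot(-\nabla_{o_l}U)\big((S_1\setminus o_l)\cup\{o_1,\dots,o_{l-1}\}\big),\qquad o_l\in O_1.$$
The indicator is good, and the other factor is good by (6).

So $A-f$ is good. That is, $f$ is monotone, submodular and at most $A$. Also $f(\emptyset)=0$ and $f(\{o_1,\dots,o_K\})=A$. The latter set is feasible by Lemma 2. ∎

## D Proof of Lemma 4

**Labels.** Put $w_{K+1}=0$. Give each point $\omega\in o_l$ a label $p$, uniform on $(w_{l+1}(\omega),w_l(\omega)]$. Condition on a point's color and on all coins preceding the coin of $o_l$, and suppose the point lies outside $o_1,\dots,o_{l-1}$. Then
$$p\text{ is uniform on }(0,w_l].\tag{7}$$

This follows by backward induction on $l$. Under the conditioning, $w_l$ and $w_{l+1}$ are fixed. The point lies in $o_l$ with probability $1-w_{l+1}/w_l$, and otherwise its label is uniform on $(0,w_{l+1}]$.

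In particular, $p$ is uniform on $(0,1]$ within each color and within the filler. So $1-p+p\ln p$ has mean $1/4$ on each of them.

**Prices.** For $v\in S\setminus o_K$, let $\alpha_v(\omega)$ be its odds, and let $\pi(v)=\int p\,\alpha_v$. An element avoids the $o_l$ of all earlier rounds and of all earlier probe and closing blocks. So (7) and Lemma 1 give:

- A decoy of track $j$ in round $t$ has $\pi(v)=\frac12\lambda_t\langle c^j_t,u^i_t\rangle\le\tau/2$. If $j\ne i$, then $\pi(v)\le\tau/2-\Omega(\Delta^2)$.
- A probe element has $\pi(v)=\nu\bar u_i/(2g)\in[1/3,1/2]$.
- An element of a closing block has $\pi(v)=\tau/2$.

**A bound on $f_0$.** Since $S$ is clean, the private coins of the elements of $S\setminus o_K$ are independent of the labels. Let $\operatorname{cov}(\omega)$ be the probability, over these coins, that $S$ covers $\omega$. Outside $o_K$ it equals $1-e^{-y}$, where $y=\sum_v\ln(1+\alpha_v)\le\sum_v\alpha_v$.

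The tangent at $y=-\ln p$ gives $1-e^{-y}\le1-p+p\ln p+py$. Hence
$$\Gamma\triangleq1-p+p\ln p+p\sum_{v\in S\setminus o_K}\alpha_v+\mathbf 1_{o_K}\,(p-p\ln p)-\operatorname{cov}\ \ge0$$
everywhere.

We have $-p\ln p\le p\ln k+1/k$ and $\int_{o_K}p=R_K/2<\tau$. So $\int_{o_K}(p-p\ln p)=O(\ln k)$. Integrating $\Gamma$ now yields
$$f_0(S)\le A/4+k\tau/2+O(\ln k)-\operatorname{Reg},\tag{8}$$
where
$$\operatorname{Reg}\triangleq\int\Gamma+\sum_{\text{track decoys }v\in S}\big(\tau/2-\pi(v)\big)\ge0.$$
By (3),
$$f(S)=f_0(S)+P(S_1)-(1-\rho(S_2))\,P(S_1\cup O_1).\tag{9}$$
Also $0\le P\le M\nu x\le3M$. We distinguish two cases.

**Case 1: $\operatorname{Reg}\ge4M$.** Then (8) and (9) give the lemma for any $c_2\le1$.

**Case 2: $\operatorname{Reg}<4M\le4\kappa k$.** We show that the last term of (9) is $\Omega(M)$, using three facts.

*Track $i$ dominates $Y$.* The first coordinate of $u^i_t$ falls from $1$ to at most $1/2$, by a factor $1+O(1/k)$ per twin. So $\Omega(k)$ twins of track $i$ arrive while both coordinates are at most $3/4$. Let $Z$ be their union. Every track element has mass in $[1/4,3]$, so $Z$ has mass $\Omega(k)$.

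On $Z$ we have $p\le3/4$, and hence $1-p+p\ln p\ge0.03$. Only track elements meet $Z$. If $S$ has $n_1$ track decoys, then
$$4\kappa k>\int_Z\Gamma\ge\Omega(k)-3n_1.$$
For small $\kappa$, this gives $n_1\ge c_3k$ with an absolute constant $c_3>0$.

By the price bound, at most $4M/\Omega(\Delta^2)=O(\kappa k)$ of these decoys belong to other tracks. By (5), each decoy adds between $1/(2k)$ and $256/k$ to $Y$. So for small $\kappa$,
$$2Y_i-Y\ge c_3/4,\qquad Y\le256.$$
Set $y_0=c_3/8$. Then $\varphi(2Y_j-Y)$ is $1$ for $j=i$ and $0$ otherwise. Adding $O_1$ does not change any $Y_j$.

*The closing elements cover a constant fraction.* Only closing elements meet the filler. So the integral of $\Gamma$ over the filler is at least its mass times $1/4-(1-\rho(S_2))$. That mass is at least $k/4$. For $\kappa\le1/128$ it follows that $1-\rho(S_2)\ge1/8$.

*At least half of the probe blocks are lightly used.* If $S$ has at least $12g$ elements of block $s$, their prices give
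$$\int_{D_s}\Gamma\ge12g/3-\nu\ge g\ge8.$$
So at most $M/2$ blocks are of this kind. Every other block has $X_s\le12$ in $S_1\cup O_1$.

The set $S$ has no element with mark $i$, so the first fact gives $P(S_1)=0$. The set $S_1\cup O_1$ contains all such elements. Since $\nu x\ge1$, we obtain
$$(1-\rho(S_2))\,P(S_1\cup O_1)\ge\frac18\cdot\frac M2\cdot\beta e^{-268}.$$
With (8) and (9), this proves the lemma for $c_2=\beta e^{-268}/16$. ∎

## E Proof of Lemma 5

**Twins.** Consider a track or closing block, and suppose that no twin is held when it begins. Fix all randomness except the position of its twin.

In a track block, the twin's coin $\zeta_t$ is independent of all held elements and of the block's decoys. So the twin behaves exactly like one more decoy. In a closing block, $\rho$ restricted to the elements seen so far is symmetric in the block's elements. In both cases no answer during the block depends on the position of the twin.

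The twin is therefore held at the end of the block with probability at most $m/N_0$. Summing over at most $4kJ$ blocks gives $4/k$.

**Marks.** Consider probe block $s$, and let $Q_s$ be the number of evaluations made during it. Condition on the algorithm's coins, the positions of the track twins and the marks of earlier blocks.

A *test* asks whether a given element of block $s$ has a given mark. By (2), an evaluation can be answered with at most $13/x\le26g$ tests. At the end of the block, also test each held element of the block for every mark. This takes at most $mJ$ further tests. Now every marked element that is held has been found by a test.

Let $H_j$ count the distinct tests for mark $j$, up to and including the first success. Marks are independent and uniform. So each of the first $N/2$ tests for mark $j$ succeeds with conditional probability at most $2/N$. Hence
$$\Pr[\text{mark }j\text{ is found}]\le\frac{2\,\mathbb EH_j}N+\Pr[H_j>N/2]\le\frac{4\,\mathbb EH_j}N.$$

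Sum over $j$ and $s$, using $\sum_s\mathbb EQ_s\le qn$ and $N\ge n/(4M)\ge mJ$. The expected number of pairs $(s,j)$ whose marked element is held at the end of block $s$ is at most
$$\frac{4(26gqn+MmJ)}N=O(gqM).$$

The execution up to the end of the probe part is independent of $i$. So the expected number of such pairs with $j=i$ is $O(gqM/J)=O(M/C_0)$. ∎

## F Proof of Theorem 1

By Lemma 3, $f(S^*)=\tau\hat f$ with $1\le\tau\le1+\delta$, so the estimate is legitimate.

A probe element has singleton value $\nu/(g+1)\le3$. So deleting the elements with mark $i$ from the output costs at most $3$ each. If the output contains no twin, what remains is clean. If it contains a twin, its value is still at most $A\le4k$.

Since $A/4+k\tau/2=A/2+\tau(k-k')/2$ and $\tau\le2$, Lemmas 4 and 5 give
$$\mathbb E\big[f(S)-A/2\big]\le O(\ln k)+C_1(\delta_0+1/g)M+O(M/C_0)-c_2M.$$

We now fix the constants.

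1. Take $\kappa$ small enough for Section 2.1 and Appendix D.
2. Take $g$ large and $\delta_0$ small, so that Lemma 1 holds and the second term is at most $c_2M/4$.
3. Take $C_0$ large, so that the third term is at most $c_2M/4$.
4. Take $C$ large. Since $M=\lfloor\kappa k\Delta^2\rfloor$ and $\Delta=\Theta(\delta/q)$, the first term is then at most $c_2M/4$.

The expectation is thus at most $-c_2M/4$. Some fixed choice of $i$, twins and marks attains this bound, with the expectation taken only over the algorithm's coins. Dividing by $A\le4k$ proves the theorem. ∎

## G Proof of Lemma 6

For any mixture $\mu$,
$$k\,\mathbb E_\mu\tau_z(S)=k\,\mathbb E_\mu\tau_{z'}(S)+(z-z')h(\mu).$$
The weight $\theta$ satisfies $\theta(z-z^-)h^-=(1-\theta)(z^+-z)h^+$. So the two slope terms cancel when both mixtures are moved to the target $z$.

Both expectations in (4) are therefore at most $(\bar z+\eta)/k$, where $\bar z=\theta z^-+(1-\theta)z^+$. Finally,
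$$\bar z-z=(1-\theta)(z^+-z)-\theta(z-z^-)=\theta(z-z^-)\Big(\frac{h^-}{h^+}-1\Big)\le\gamma(z-z^-).\qquad∎$$

## H Proof of Theorem 2

**Invariant.** Let $\eta_d=\sum_{d'<d}\gamma_{d'}\Delta_{d'}\le2/r^2$. We show that between arrivals, the mixture of each open target of depth $d$ is $\eta_d$-valid and has at most $2^d$ sets. Each of these sets has fewer than $k$ elements and value at most $F$. This holds initially.

Consider A1.L4 for a target $z$ that is still open. Since $f(S\cup v)\le F<z$, a set of size $k-1$ fails the threshold test. So no set reaches size $k$. Adding an element of gain at least $\tau_z(S)$ does not increase $\tau_z(S)$. After the step, the gain of $v$ on each set is at most that set's old threshold. The gains of earlier elements do not increase. Thus (4) is preserved.

A2.L3 builds a mixture of depth $d+1$ from two of depth at most $d$, with $z-z^-\le\Delta_d$. By Lemma 6 it preserves the invariant as well.

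**Approximation.** Let $z$ be the least target that is open at the end. It exists because $F\le4<5$, and it satisfies $z\le F+\Delta_D\le F+1/r^2$.

Let $v$ be the last element of $S^*$ to arrive, and let $\mu$ be the mixture of $z$ just before that arrival. A1.L2 considers every $S\cup v$ with $S$ in $\mu$; this use of a one-element augmentation is similar to [13]. Hence, for the final value $F$,
$$f(S^*)\le\mathbb E_\mu\Big[f(S\cup v)+\sum_{o\in S^*\setminus v}f(o|S)\Big]\le F+\frac{k-1}k\Big(z+\frac2{r^2}\Big)\le\frac{2k-1}kF+\frac3{r^2}.$$
As $f(S^*)\ge1$, the stated factor follows.

**Number of sets.** Fix $d<D$, so that $\gamma_d\le1$. Call an open $z\in G_d$ *steep* if A2.L2 finds no partner for it. From left to right, the slopes of consecutive steep points fall by factors greater than $1+\gamma_d$.

Every set has value at most $F$, so (4) gives
$$(z-F)\,h(\mu_z)\le k\,\mathbb E_{\mu_z}\tau_z(S)\le7.$$
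Steep points with $z-F\ge32^{-d}$ therefore have slopes in $[1,7\cdot32^d]$, and there are $O((d+1)/\gamma_d)$ of them. At most $32^{-d}/\Delta_d+1=1/\gamma_d+1$ points of $G_d$ have $0<z-F<32^{-d}$.

An open target of depth $d+1$ escapes A2.L3 only if the point of $G_d$ to its left is steep or not open. The latter happens in at most one interval of $G_d$. Each interval contains seven targets of depth $d+1$. So $O((d+1)r4^{-d})$ mixtures of depth $d+1$ are not overwritten.

An overwritten mixture uses only sets from mixtures of smaller depth. The number of distinct sets at the next arrival is thus at most
$$5r+1+\sum_{d<D}2^{d+1}\cdot O\big((d+1)r4^{-d}\big)=O(r).$$
This count does not use the estimate's correctness. It gives both the evaluation bound and the memory bound. ∎

## I Proofs of Corollaries 1 and 2

**Corollary 1.** We use the deterministic swapping algorithm of [3]. With $O(1)$ evaluations per arrival and $O(k)$ elements, it maintains a feasible set worth at least a quarter of the optimum of the current prefix. Let $E_t$ be the largest value it has reached after processing $v_t$.

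For each integer $j$, start a copy of Algorithm 2 with $\hat f=2^j$ and $r=\lceil\sqrt{6/\epsilon}\rceil$ at the first $t$ with $4E_t>\epsilon2^j$. The copy receives $v_t$ and all later elements. Drop it, or do not start it, once $E_t>2^{j+2}$. Then $O(\log(1/\epsilon))$ copies run at any time. Return the best output among them.

Assume $f(S^*)>0$, and choose $j$ with $2^{j+1}\le f(S^*)<2^{j+2}$. This copy is started and never dropped. The prefix it misses has optimum at most $\epsilon2^j$. By subadditivity, the optimum of its own stream is at least $(1-\epsilon/2)f(S^*)$, and so lies in $[2^j,4\cdot2^j]$. Theorem 2 gives the factor
$$\Big(\frac k{2k-1}-\frac\epsilon2\Big)\Big(1-\frac\epsilon2\Big)\ge\frac k{2k-1}-\epsilon.\qquad∎$$

**Corollary 2.** For the upper bounds, use Theorem 2 with $r=\lceil\sqrt{3/\epsilon}\rceil$ in part 1 and $r=\lceil\sqrt{12k}\rceil$ in part 2.

For the lower bounds, take $\epsilon=0$ in part 2, and apply Theorem 1 with
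$$q=\frac{c'\delta}{\sqrt{\epsilon+(\ln k)/k}}.$$
For a small enough absolute constant $c'$, we have $k\ge C(q/\delta)^2\ln k$ and $c\delta^2/q^2>\epsilon$. For small $\epsilon$ and large $k$, also $q\ge1$. So $q$ evaluations per element do not suffice. ∎
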